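# Laziness at No Statistical Cost in Model-based RL: Fast Rates and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Lazy model-based policy search (Vemula et al., 2023) optimizes the policy only on an exploration distribution and asks the model only to predict values. After $T$ policy computations, the learning term in its guarantee is of order $C/\sqrt T$, where $C$ is the coverage coefficient. We keep the policy subroutine and replace model fitting by a tournament on the mean and variance of the value function. This gives a rate of $1/T$ with no factor of $C$. A value prediction error measured in $L_q$ is amplified by $C^{1/q}$ instead of $C$, for all $q$ at once. For a finite class $\mathcal M$ that nearly contains the true dynamics, $O(CH^3\log|\mathcal M|/\epsilon^2)$ transitions suffice for accuracy $\epsilon\le1$, where $H$ is the effective horizon. We prove that this sample size and the amplification factors are optimal up to constants, even among learners with unlimited computation.

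## 1. Introduction

Model-based reinforcement learning (MBRL) alternates between fitting a model and computing a policy in it. Ross and Bagnell (2012) showed that this loop tolerates a misspecified model class, provided an exploration distribution $\nu$ covers a good policy. Vemula et al. (2023) relaxed both steps. Their algorithm LAMPS only needs a policy whose disadvantage under $\nu$ is at most $\epsilon_{po}$. Their algorithm LAMPS-MM, in addition, only needs a model that predicts the value of the next state.

Their bounds have three costs. The **number of policy computations** is quadratic in both the coverage coefficient $C$ and the inverse accuracy $1/\epsilon$. The **misspecification** is multiplied by $C$, however evenly it is spread. The **number of transitions** grows as the fourth power of the effective horizon $H$.

We show that laziness forces none of these costs. Our contributions are:

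- A performance difference bound that discounts prediction errors that are small relative to the variance of the next value.
- An algorithm, LAMPS-T, whose high-probability guarantee improves the bounds of both LAMPS and LAMPS-MM with the same policy subroutine.
- Lower bounds that match its sample size and its tolerance to misspecification.

The table lists, up to constants, what suffices for a performance gap of $O(\epsilon+HC\epsilon_{po})$. Here $L=\log(2|\mathcal M|^2/\delta)$ and $\delta$ is the failure probability.

| | Policy computations | Transitions | Tolerated $L_q$ value error | Tolerated KL error |
|---|---|---|---|---|
| Vemula et al. (see Section 3.1) | $C^2H^4L/\epsilon^2$ | at least $C^2H^4L/\epsilon^2$ | $\epsilon/(CH)$ | $\epsilon^2/(C^2H^4)$ |
| Corollary 5.3(i) | $H^2L/\epsilon$ | $CH^4L/\epsilon^2$ | $\epsilon/(C^{1/q}H)$ | $\epsilon^2/(CH^4)$ |
| Corollary 5.3(ii) | $H^2L/\epsilon$ | $CH^3L/\epsilon^2$ | $\epsilon/(C^{1/q}H)$, if the variance error is $O(H)$ | $\epsilon^2/(CH^3)$ |
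| Limit for any learner (Theorem 6.1) | not addressed | $CH^3\log\lvert\mathcal M\rvert/\epsilon^2$ | $\epsilon/(C^{1/q}H)$ | $\epsilon^2/(CH^3)$ |

## 2. Related Work

**MBRL with an exploration distribution.** Our setting is that of Ross and Bagnell (2012) and Vemula et al. (2023). Ren et al. (2024) use LAMPS inside inverse RL. Dann et al. (2026) learn simulators by no-regret play against adversarial policies. Song et al. (2023) give model-free guarantees under Bellman completeness and low bilinear rank. We make no such structural assumption.

**Sharp horizon dependence.** The total variance argument is due to Azar et al. (2013). Xie et al. (2021) prove sharp tabular bounds under single-policy coverage, including a lower bound for interactive learners. For general model classes, Wang et al. (2024) obtain horizon-free, second-order offline bounds that scale with $\sqrt C$. They assume realizability and plan pessimistically over a version space. We need neither, although our bound is first-order rather than second-order. Our sample lower bound adapts the grouped-arm constructions of Chen et al. (2023) and Chase et al. (2025).

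**Value-aware and robust model fitting.** Value-aware losses go back to Farahmand et al. (2017). Ayoub et al. (2020) regress on values, and Zhou et al. (2021) also regress on their second moments, in realizable models with optimistic planning. Voelcker et al. (2025) study the bias of sampled value-aware losses.

The closest work on misspecification is that of Amortila et al. (2024). They avoid amplifying an $L_\infty$ error in batch regression by comparing two predictors only where they disagree. We borrow this idea, but select points by rank, which handles every $L_q$ at once. Estimation by pairwise tests is classical (Devroye and Lugosi, 2001; Baraud et al., 2017). Our weight update is the Prod rule of Cesa-Bianchi et al. (2007), run in self-play on an antisymmetric game, in the spirit of Dudík et al. (2015).

## 3. Preliminaries

Consider a discounted MDP $(\mathcal S,\mathcal A,M^\star,\omega,c,\gamma)$ with unknown dynamics $M^\star$, start distribution $\omega$ and known cost $c\in[0,1]$. Let $H=1/(1-\gamma)$. We take $\mathcal S$ and $\mathcal A$ finite to avoid measurability conditions; their sizes never enter a bound.

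Write $x=(s,a)$. For a model $M$ and a function $V$ on states, $MV(x)$ and $\mathrm{Var}_MV(x)$ are the mean and variance of $V(s')$ under $s'\sim M(x)$. The value of a stationary policy $\pi$ in $M$ is $V^\pi_M$, and $Q^\pi_M=c+\gamma MV^\pi_M$.

Let $D_\pi$ and $d_\pi$ be the normalized discounted state-action and state distributions of $\pi$ in $M^\star$. The true cost of $\pi$ is $J(\pi)=H\,\mathbb E_{D_\pi}c$. A comparator $\pi^\star$ has coverage coefficient $C=\max_xD_{\pi^\star}(x)/\nu(x)$.

The learner can draw a transition $(x,s')$ with $x\sim\nu$ and $s'\sim M^\star(x)$. It can also run a *rollout* of a policy from $\omega$, which stops after each transition with probability $1-\gamma$. We count every transition of a rollout. The class $\mathcal M$ is finite and need not contain $M^\star$. Infinite classes are treated in Section 5.

### 3.1 Lazy MBRL Framework

At iteration $t$, the learner passes a model $\hat M_t$ in the convex hull of $\mathcal M$ to the subroutine **ComputePolicy** of Vemula et al. (2023). The subroutine may return any policy $\hat\pi_t$ such that

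$$\mathbb E_{s\sim\nu}\Big[V_t(s)-\min_aQ^{\hat\pi_t}_{\hat M_t}(s,a)\Big]\le\epsilon_{po},\qquad V_t:=V^{\hat\pi_t}_{\hat M_t}.\tag{1}$$

As in LAMPS-MM, the learner can evaluate $V_t$ and take expectations under its own models. We assume $V_t\le\bar V$ for a known $\bar V>0$; the choice $\bar V=H$ is always valid. The quantity to be bounded is

$$R_T=\frac1T\sum_{t=1}^TJ(\hat\pi_t)-J(\pi^\star).$$

With $\mathcal D_t=\frac12(\nu+D_{\hat\pi_t})$, define

$$\epsilon_q(M)=\Big(\frac1T\sum_t\mathbb E_{\mathcal D_t}|MV_t-M^\star V_t|^q\Big)^{1/q},\qquad \epsilon^{KL}=\min_{M\in\mathcal M}\frac1T\sum_t\mathbb E_{\mathcal D_t}\mathsf{KL}(M^\star(x)\,\|\,M(x)).$$

For $q=\infty$ we take the maximum. With exact expected losses, the theorems of Vemula et al. for LAMPS and LAMPS-MM read, up to logarithms,

$$R_T\lesssim HC\epsilon_{po}+HC\bar V\Big(\sqrt{\epsilon^{KL}}+\sqrt{L/T}\Big),\tag{2}$$

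$$R_T\lesssim HC\epsilon_{po}+HC\Big(\min_M\epsilon_1(M)+\bar V\sqrt{L/T}\Big).\tag{3}$$

These displays differ from theirs in three ways.

- We show the loss range and the class complexity, which they absorb into the regret of the online learner.
- We restore a factor $H$ on $\epsilon_{po}$. It is present in their decomposition, and Appendix A.4 shows that it is necessary. Their finite-sample appendix likewise omits a factor $H$ in passing from losses to performance.
- We use the loss from their proof. The loss in their algorithm has a sampled successor inside the absolute value, and is at least as large by Jensen's inequality.

### 3.2 Challenges

The loss $\mathbb E|MV_t-M^\star V_t|$ has an unknown expectation inside an absolute value. Replacing that expectation by one sample elicits a median instead of a mean. Squaring the residual removes this bias, but then the guarantee is in terms of $\epsilon_2$, which can be far larger than $\epsilon_1$. An average loss also cannot distinguish a harmless spread-out error from an error concentrated on the states of $\pi^\star$.

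Finally, $V_t$ is produced by a black box only after $\hat M_t$ has been chosen. So we must commit to a transition model before we know which function it has to predict.

## 4. Performance Difference with a Variance Allowance

We first refine the Performance Difference via Advantage in Model (PDAM) lemma of Vemula et al. (2023). All proofs are in Appendix A.

**Lemma 4.1.** *Let $\hat M$ be any model and let $\hat\pi,\pi^\star$ be any policies. Suppose $V=V^{\hat\pi}_{\hat M}\le\bar V$, and put $A(s)=V(s)-\min_aQ^{\hat\pi}_{\hat M}(s,a)$. For $0\le\beta\le1/8$, let*

$$w=\Big(|\hat MV-M^\star V|-\frac{\beta}{\bar V}\mathrm{Var}_{M^\star}V\Big)_+.$$

*Then*

$$J(\hat\pi)-J(\pi^\star)\le8\beta J(\pi^\star)+2H\big(\mathbb E_{d_{\pi^\star}}A+\mathbb E_{D_{\hat\pi}}w+\mathbb E_{D_{\pi^\star}}w\big).$$

Errors below the allowance therefore cost only $8\beta J(\pi^\star)$ in total. This holds along $\pi^\star$ even though $V$ is the value of another policy in another model. The reason is that a small disadvantage already limits how much $V$ can fluctuate along the comparator's trajectories.

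To pass from $\nu$ to $D_{\pi^\star}$, we use the largest of $B$ independent draws:

$$\|g\|_{\nu,B}=\mathbb E\max_{i\le B}|g(x_i)|,\qquad x_1,\dots,x_B\sim\nu.$$

**Lemma 4.2.** *For every function $g$ and every $q\in[1,\infty]$,*

$$\mathbb E_{D_{\pi^\star}}|g|\le(1+C/B)\|g\|_{\nu,B},\qquad\|g\|_{\nu,B}\le B^{1/q}\|g\|_{L_q(\nu)}.$$

It thus suffices to control $w$ in the seminorm

$$\|g\|_t=\|g\|_{\nu,B}+\mathbb E_{D_{\hat\pi_t}}|g|.$$

## 5. LAMPS-T: Lazy Policy Search via Moment Tournaments

The algorithm has two integer parameters: the number $k\ge1$ of rollouts per iteration and the block size $B\ge1$. Set

$$\rho=\frac1{10kH},\qquad\lambda=\frac\rho{16},\qquad m=\lceil kH\rceil.$$

Fix an iteration $t$, two models $M,M'$ and a pair $x$. Let $(f,v)$, $(f',v')$ and $(f^\star,v^\star)$ be the mean and variance of $y=V_t(s')/\bar V$ under $M(x)$, $M'(x)$ and $M^\star(x)$. The *disagreement* between the two models is

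$$\kappa_t^{M,M'}(x)=\big(|f-f'|-\rho\min\{v,v'\}\big)_+.$$

The *score* of $M$ against $M'$ on a transition $(x,s')$ is

$$\psi_t^{M,M'}(x,s')=\mathbf 1\{\kappa_t^{M,M'}(x)>0\}\left[\mathrm{sgn}(f-f')\Big(y-\frac{f+f'}2\Big)+\rho\,\mathrm{sgn}(v-v')\Big((y-f)(y-f')-\frac{v+v'}2\Big)\right],$$

with $\mathrm{sgn}(0)=0$. The first term tests the means. The second tests the variances, so a model that understates the noise loses score as well.

> **Algorithm 1: LAMPS-T**
>
> Let $p_1$ be uniform on $\mathcal M$. For $t=1,\dots,T$:
>
> 1. Set $\hat M_t=\sum_Mp_t(M)M$ and $\hat\pi_t=$ **ComputePolicy**$(\hat M_t)$.
> 2. Independently collect $k$ rollouts of $\hat\pi_t$, and $m$ blocks of $B$ transitions from $\nu$.
> 3. For each pair $(M,M')$, select from each block the first transition that maximizes $\kappa_t^{M,M'}$. Let $S_t(M,M')$ be $\lambda$ times the sum of $\psi_t^{M,M'}$ over the selected transitions and all rollout transitions.
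> 4. Update
> $$p_{t+1}(M)=p_t(M)\sum_{M'}p_t(M')\,\frac2{1+e^{-S_t(M,M')}}.$$
>
> Return $\hat\pi_1,\dots,\hat\pi_T$.

Since $S_t(M,M')=-S_t(M',M)$, the weights remain positive and sum to one.

We measure misspecification by

$$\eta_t^M(x)=\Big(|f-f^\star|+\rho|v-v^\star|-\frac\rho4v^\star\Big)_+,\qquad\epsilon_{model}=\bar V\min_{M\in\mathcal M}\frac1T\sum_{t=1}^T\|\eta_t^M\|_t.$$

This error vanishes whenever some model matches the first two moments of each $V_t$, whatever else it gets wrong. Like the errors in (2) and (3), it is evaluated along the algorithm's own iterates.

**Lemma 5.1.** *With probability at least $1-\delta$, every $M\in\mathcal M$ satisfies*

$$\sum_{t=1}^T\mathbb E_{M'\sim p_t}\|\kappa_t^{M,M'}\|_t\le20\sum_{t=1}^T\|\eta_t^M\|_t+1000L.$$

Together with Section 4, this gives our main result.

**Theorem 5.2.** *LAMPS-T makes $T$ calls to **ComputePolicy** and uses at most $3TkHB$ transitions in expectation. With probability at least $1-\delta$, simultaneously for every comparator $\pi^\star$ with finite coverage coefficient $C$,*

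$$R_T\le2HC\epsilon_{po}+\frac{J(\pi^\star)}{kH}+\Big(1+\frac CB\Big)H\Big(42\,\epsilon_{model}+\frac{2000\,\bar VL}T\Big).$$

To compare with (3), take $B=\lceil C\rceil$. Appendix A.2 shows that the theorem then implies

$$R_T\lesssim HC\epsilon_{po}+H\min_{M,\;q\in[1,\infty]}C^{1/q}\epsilon_q(M)+\frac{H\bar VL}T+\frac{1+\bar V}k.\tag{4}$$

The last term is sampling error, and it disappears in the exact-loss setting of (3). The learning term $C\sqrt{L/T}$ has become $L/T$. The choice $q=1$ recovers the misspecification term of (3), while $q=\infty$ involves no factor of $C$. The choice $q=2$, with Pinsker's inequality, replaces $C\sqrt{\epsilon^{KL}}$ in (2) by $\sqrt{C\epsilon^{KL}}$.

Accurate variances save a further factor of $H$ in samples. Let

$$\epsilon_{var}(M)=\frac1T\sum_t\|\mathrm{Var}_MV_t-\mathrm{Var}_{M^\star}V_t\|_t,$$

which is always at most $\bar V^2/2$.

**Corollary 5.3.** *Let $0<\epsilon\le1$, $\bar V=H$, $B=\lceil C\rceil$ and $T=\lceil H^2L/\epsilon\rceil$. Each bound below holds with probability at least $1-\delta$, with universal constants.*

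*(i) With $k=\lceil H/\epsilon\rceil$, the expected number of transitions is $O(CH^4L/\epsilon^2)$, and*

$$R_T\lesssim\epsilon+HC\epsilon_{po}+H\min_{M,q}C^{1/q}\epsilon_q(M).$$

*(ii) With $k=\lceil1/\epsilon\rceil$, the expected number of transitions is $O(CH^3L/\epsilon^2)$, and*

$$R_T\lesssim\epsilon+HC\epsilon_{po}+\min\left\{\frac{CH^3\epsilon^{KL}}\epsilon,\ \min_{M,q}\Big[HC^{1/q}\epsilon_q(M)+\epsilon\,\frac{\epsilon_{var}(M)}H\Big]\right\}.$$

**Infinite classes.** Run the algorithm on a finite $1/T$-cover in the metric $\max_x\mathrm{TV}(M(x),M'(x))$. Passing to the nearest cover element changes $f$ by at most $1/T$ and $v$ by at most $3/T$. Hence $\epsilon_{model}$ grows by at most $3\bar V/T$. For a Lipschitz class with $d$ bounded parameters, $L=O(d\log T+\log(1/\delta))$. If the class is convex, every $\hat M_t$ belongs to it.

## 6. Lower Bounds

We now allow a learner that knows everything except $M^\star$ and has unlimited computation. It may adaptively draw from $\nu$, act in the real system, and restart from $\omega$ at any time. It returns a mixture of stationary policies. It has *budget* $N$ if, under any dynamics, it observes at most $N$ transitions in expectation.

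**Theorem 6.1.** *Let $\gamma\ge1/2$ and $C\ge16$.*

*(a) Let $K\ge C^2$ and $0<\epsilon\le H/48$. There are a class $\mathcal M$ of at most $K$ models and a distribution $\nu$ that covers an optimal policy of each model with coefficient at most $C$, such that the following holds. Any learner that is $\epsilon$-optimal with probability at least $3/4$ for every $M^\star\in\mathcal M$ needs a budget of $\Omega(CH^3\log K/\epsilon^2)$.*

*(b) For every $N$ and $\Delta\in(0,1]$, there are a model $M_0$, a distribution $\nu$, and a random choice of $M^\star$ and of a set $E$ of state-action pairs, with these properties.*

- *An optimal policy has coverage coefficient at most $C$.*
- *Outside $E$, we have $M_0=M^\star$. On $E$, we have $\mathsf{KL}(M^\star\|M_0)\le\Delta^2/H$, and $|M_0V-M^\star V|\le\Delta/2$ for all $V:\mathcal S\to[0,H]$.*
- *We have $\nu(E)\le4/C$, and $\mathbb E\,D_\pi(E)\le16/C$ for any policy $\pi$ computed with budget $N$.*
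- *Every learner with budget $N$ has expected performance gap at least $H\Delta/12$.*

Part (a) matches Corollary 5.3(ii) at constant confidence, with no logarithmic gap, when $\epsilon\le\min\{1,H/48\}$ and $\epsilon_{po}\lesssim\epsilon/(HC)$.

In part (b), the $L_q$ value error of $M_0$ is $O(\Delta C^{-1/q})$ and its KL error is $O(\Delta^2/(CH))$. This holds under $\nu$, and in expectation under the learner's policies. Taking $\Delta$ of order $\epsilon/H$ shows that the tolerances $\epsilon/(C^{1/q}H)$ and $\epsilon^2/(CH^3)$ cannot be improved beyond constants.

## 7. Discussion

A learner that only minimizes disadvantage on an exploration distribution can match the worst-case sample size of any learner. It needs $O(H^2L/\epsilon)$ policy computations, regardless of coverage. Vemula et al. (2023) asked whether a learner could benefit from either good coverage or a cheap optimal planner. Theorem 6.1(a) shows that, in the worst case, a free planner does not reduce the dependence on coverage.

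Our gains concern samples and policy computations. Model fitting in LAMPS-T compares all pairs of models, so it can cost much more than a gradient-based update, and we have not tested it empirically. The stated tuning needs $C$ up to a constant, and infinite classes need a finite cover.

Two questions remain open. We do not know whether the extra factor $H$ in Corollary 5.3(i) is necessary when every model mispredicts the variances. We also have no lower bound on the number of policy computations.

## Appendix A. Proofs

### A.1 Proofs for Section 4

**Proof of Lemma 4.1.** Write $Q=Q^{\hat\pi}_{\hat M}$, $\xi=\hat MV-M^\star V$ and $\sigma^2=\mathrm{Var}_{M^\star}V$. For any policy $\pi$, define

$$r_\pi(s)=V(s)-\gamma\,\mathbb E_{a\sim\pi(s)}M^\star V(s,a)=\mathbb E_{a\sim\pi(s)}\big[V(s)-Q(s,a)+c(s,a)+\gamma\xi(s,a)\big].\tag{5}$$

The term $\mathbb E_{a\sim\pi(s)}[V(s)-Q(s,a)]$ is zero for $\pi=\hat\pi$. For $\pi=\pi^\star$ it is at most $A(s)$, and $A\ge0$.

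The flow equation $d_\pi=(1-\gamma)\omega+\gamma\,\mathbb E_{x\sim D_\pi}M^\star(x)$ gives $\mathbb E_{d_\pi}r_\pi=(1-\gamma)\mathbb E_\omega V$ for every $\pi$. Equating this quantity for $\hat\pi$ and $\pi^\star$ recovers the PDAM identity, and hence

$$J(\hat\pi)-J(\pi^\star)\le P+U,\qquad P=H\,\mathbb E_{d_{\pi^\star}}A,\quad U=\gamma H\big(\mathbb E_{D_{\hat\pi}}|\xi|+\mathbb E_{D_{\pi^\star}}|\xi|\big).\tag{6}$$

The flow equation also gives $\gamma\,\mathbb E_{D_\pi}M^\star(V^2)\le\mathbb E_{d_\pi}V^2$. Jensen's inequality and $\gamma\ge\gamma^2$ give $\gamma\,\mathbb E_{D_\pi}(M^\star V)^2\ge\mathbb E_{d_\pi}(V-r_\pi)^2$. Subtracting,

$$\gamma\,\mathbb E_{D_\pi}\sigma^2\le2\,\mathbb E_{d_\pi}[Vr_\pi]\le2\bar V\,\mathbb E_{d_\pi}(r_\pi)_+.$$

Apply this to both policies, and use (5) and then (6):

$$\frac{\gamma H}{\bar V}\big(\mathbb E_{D_{\hat\pi}}\sigma^2+\mathbb E_{D_{\pi^\star}}\sigma^2\big)\le2\big(J(\hat\pi)+J(\pi^\star)+P+U\big)\le4\big(J(\pi^\star)+P+U\big).$$

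Let $W=H(\mathbb E_{D_{\hat\pi}}w+\mathbb E_{D_{\pi^\star}}w)$. Since $|\xi|\le w+\beta\sigma^2/\bar V$, we get

$$U\le W+4\beta\big(J(\pi^\star)+P+U\big).$$

As $4\beta\le1/2$, this rearranges to $P+U\le2P+2W+8\beta J(\pi^\star)$. Now apply (6). ∎

**Proof of Lemma 4.2.** Fix $u\ge0$ and let $z=\nu(|g|>u)$. Since $(1-z)^B\le1/(1+Bz)$,

$$D_{\pi^\star}(|g|>u)\le\min\{1,Cz\}\le\Big(1+\frac CB\Big)\frac{Bz}{1+Bz}\le\Big(1+\frac CB\Big)\Pr\Big(\max_i|g(x_i)|>u\Big).$$

Integrating over $u$ proves the first claim. The second follows from $\max_i|g(x_i)|\le(\sum_i|g(x_i)|^q)^{1/q}$ and Jensen's inequality, and is immediate for $q=\infty$. ∎

### A.2 Proofs for Section 5

Let $\mathbb E_t$ denote expectation given everything up to and including step 1 of iteration $t$. In the next two lemmas we fix $t,M,M'$ and drop them from $\kappa$, $\psi$ and $\eta$. Note that

$$\rho\le\tfrac1{10},\qquad\lambda H\le\tfrac1{160},\qquad0\le\kappa\le1,\qquad0\le3\eta\le4.$$

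**Lemma A.1 (One transition).** *For every $x$,*

$$\mathbb E_{s'\sim M^\star(x)}\,e^{-2\lambda\psi(x,s')}\le e^{\lambda(3\eta(x)-\kappa(x))}.$$

*Proof.* If $\kappa(x)=0$, then $\psi=0$ and the claim holds. Otherwise $|f-f'|=\kappa+\rho\min\{v,v'\}$.

Put $b_1=|f-f^\star|$, $b_2=|v-v^\star|$ and $\mu=\mathbb E\psi$. The expectation

$$\mathbb E(y-f)(y-f')=v^\star+(f^\star-f)(f^\star-f')$$

is within $b_1+b_2$ of $v$. Therefore

$$\begin{aligned}2\mu&\ge|f-f'|-2b_1+\rho\big(|v-v'|-2b_1-2b_2\big)\\&=\kappa+\rho\max\{v,v'\}-2(1+\rho)b_1-2\rho b_2\\&\ge\kappa+\rho v^\star-3b_1-3\rho b_2.\end{aligned}$$

As a function of $y\in[0,1]$, the score is Lipschitz with constant $1+2\rho\le1.2$. So $|\psi-\mu|\le1.2$ and $\mathrm{Var}\,\psi\le1.44v^\star$. Using $e^z\le1+z+\frac23z^2$ for $|z|\le\frac12$, and then $4\lambda=\rho/4$,

$$\log\mathbb Ee^{-2\lambda\psi}\le-\lambda(2\mu-4\lambda v^\star)\le-\lambda\Big(\kappa-3\big(b_1+\rho b_2-\tfrac\rho4v^\star\big)\Big)\le\lambda(3\eta-\kappa).\qquad∎$$

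**Lemma A.2 (One iteration).** *We have*

$$\mathbb E_t\,e^{-S_t(M,M')}\le\exp\Big(\frac{\|\eta\|_t}{50}-\frac{\|\kappa\|_t}{400}\Big).$$

*Proof.* Let $Z$ be the contribution to $S_t(M,M')$ of one block or one rollout. Define $X,Y\ge0$ as follows.

- For a block, $X=3\lambda\max_i\eta(x_i)$ and $Y=\lambda\max_i\kappa(x_i)$.
- For a rollout $x_1,\dots,x_\ell$, $X=3\lambda\sum_h\eta(x_h)$ and $Y=\lambda\sum_h\kappa(x_h)$.

In both cases $\mathbb E_te^{-2Z-X+Y}\le1$. For a block, condition on $x_1,\dots,x_B$. These determine the selected index, so Lemma A.1 applies to its successor. For a rollout, condition on the length $\ell$, which is independent of the trajectory, and apply Lemma A.1 step by step.

Since $(e^X-1)(1-e^{-Y})\ge0$, we have $e^{X-Y}\le1+(e^X-1)-(1-e^{-Y})$. By Cauchy–Schwarz,

$$\mathbb E_te^{-Z}\le\big(\mathbb E_te^{X-Y}\big)^{1/2}\le\exp\Big(\tfrac12\mathbb E_t[e^X-1]-\tfrac12\mathbb E_t[1-e^{-Y}]\Big).\tag{7}$$

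We claim that

$$\mathbb E_t[e^X-1]\le\tfrac{16}{15}\,\mathbb E_tX,\qquad\mathbb E_t[1-e^{-Y}]\ge\tfrac45\,\mathbb E_tY.\tag{8}$$

For a block, this holds because $X,Y\le1/40$. For a rollout, telescoping the products gives

$$e^X-1\le\sum_{h\le\ell}3\lambda\eta(x_h)\,e^{4\lambda(\ell-h+1)},\qquad1-e^{-Y}\ge\sum_{h\le\ell}\lambda\kappa(x_h)\,e^{-\lambda(\ell-h+1)}.$$

Given $\ell\ge h$, the variable $\ell-h+1$ has the law of $\ell$ and is independent of $x_h$. So the two right-hand sides have expectations $\mathbb E_tX\cdot\mathbb Ee^{4\lambda\ell}$ and $\mathbb E_tY\cdot\mathbb Ee^{-\lambda\ell}$. Now (8) follows from

$$\mathbb Ee^{4\lambda\ell}=\frac{1-\gamma}{e^{-4\lambda}-\gamma}\le\frac1{1-4\lambda H}\le\frac{40}{39},\qquad\mathbb Ee^{-\lambda\ell}\ge1-\lambda H\ge\frac{159}{160}.$$

A rollout satisfies $\mathbb E_t\sum_hg(x_h)=H\,\mathbb E_{D_{\hat\pi_t}}g$ for every $g$. Also, $\lambda kH=1/160$ and $\lambda m\in[1/160,1/80]$. Summing over all blocks and rollouts,

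$$\sum\mathbb E_tX\le\tfrac3{80}\|\eta\|_t,\qquad\sum\mathbb E_tY\ge\tfrac1{160}\|\kappa\|_t.$$

The blocks and rollouts are conditionally independent. Multiplying (7) over them and using (8) proves the lemma. ∎

**Proof of Lemma 5.1.** Fix $M$. The update rule and the convexity of $z\mapsto1/z$ give

$$\frac{p_t(M)}{p_{t+1}(M)}\le\mathbb E_{M'\sim p_t}\frac{1+e^{-S_t(M,M')}}2.$$

We have $\|\kappa_t^{M,M'}\|_t\le2$, and $(1+e^{-z})/2\le1-2z/5$ for $0\le z\le1/200$. So Lemma A.2 yields

$$\mathbb E_t\frac{p_t(M)}{p_{t+1}(M)}\le e^{\|\eta_t^M\|_t/50}\Big(1-\frac{\mathbb E_{M'\sim p_t}\|\kappa_t^{M,M'}\|_t}{1000}\Big)\le e^{-\phi_t},$$

where

$$\phi_t=\frac{\mathbb E_{M'\sim p_t}\|\kappa_t^{M,M'}\|_t}{1000}-\frac{\|\eta_t^M\|_t}{50}.$$

The quantity $\phi_t$ is determined before the data of iteration $t$ are drawn. Iterating the conditional expectations,

$$\mathbb E\Big[\frac{p_1(M)}{p_{T+1}(M)}\exp\Big(\sum_t\phi_t\Big)\Big]\le1.$$

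The ratio is at least $1/|\mathcal M|$. By Markov's inequality, $\Pr(\sum_t\phi_t>L)\le|\mathcal M|e^{-L}\le\delta/|\mathcal M|$. A union bound over $M$ finishes the proof. ∎

**Proof of Theorem 5.2.** An iteration uses $kH+mB\le3kHB$ transitions in expectation.

Work on the event of Lemma 5.1, which does not depend on $\pi^\star$. Let $M$ attain the minimum in $\epsilon_{model}$. Since $\hat M_t$ is the $p_t$-mixture of the models, at every $x$ we have

$$\begin{aligned}\frac{|\hat M_tV_t-M^\star V_t|}{\bar V}&\le|f-f^\star|+\mathbb E_{M'\sim p_t}|f-f'|\\&\le|f-f^\star|+\rho v+\mathbb E_{M'\sim p_t}\kappa_t^{M,M'}\\&\le\eta_t^M+\tfrac54\rho v^\star+\mathbb E_{M'\sim p_t}\kappa_t^{M,M'}.\end{aligned}$$

Apply Lemma 4.1 with $\beta=\frac54\rho=1/(8kH)$. The display shows that

$$w\le\bar V\big(\eta_t^M+\mathbb E_{M'\sim p_t}\kappa_t^{M,M'}\big).$$

Coverage, $A\ge0$ and (1) give $\mathbb E_{d_{\pi^\star}}A\le C\epsilon_{po}$. By Lemma 4.2 and the triangle inequality,

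$$J(\hat\pi_t)-J(\pi^\star)\le\frac{J(\pi^\star)}{kH}+2HC\epsilon_{po}+2H\bar V\Big(1+\frac CB\Big)\Big(\|\eta_t^M\|_t+\mathbb E_{M'\sim p_t}\|\kappa_t^{M,M'}\|_t\Big).$$

Average over $t$ and apply Lemma 5.1. ∎

**Proof of (4) and Corollary 5.3.** Lemma 4.2 and the concavity of $z^{1/q}$ give

$$\|g\|_t\le2B^{1/q}\|g\|_{L_q(\mathcal D_t)}.\tag{9}$$

Drop the negative term in $\eta_t^M$ and apply Jensen's inequality over $t$. For all $M$ and $q$,

$$\epsilon_{model}\le2B^{1/q}\epsilon_q(M)+\frac{\epsilon_{var}(M)}{10kH\bar V}.\tag{10}$$

Since $\epsilon_{var}\le\bar V^2/2$, $J(\pi^\star)\le H$ and $C\le B\le2C$, Theorem 5.2 gives (4).

For the KL bound, fix $x$ and write $P=M(x)$ and $Q=M^\star(x)$. Let $h^2=\sum(\sqrt P-\sqrt Q)^2$, which is at most $\mathsf{KL}(Q\|P)$. Writing $P-Q=2\sqrt Q(\sqrt P-\sqrt Q)+(\sqrt P-\sqrt Q)^2$ and using Cauchy–Schwarz, every function $\varphi$ satisfies

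$$|P\varphi-Q\varphi|\le2h\sqrt{Q\varphi^2}+\|\varphi\|_\infty h^2.$$

Put $\zeta=2h\sqrt{v^\star}+h^2$. The choice $\varphi=y-f^\star$ gives $|f-f^\star|\le\zeta$. The choice $\varphi=(y-f^\star)^2$ gives $|v+(f-f^\star)^2-v^\star|\le\zeta$, and so $|v-v^\star|\le2\zeta$. By the AM–GM inequality,

$$|f-f^\star|+\rho|v-v^\star|\le1.2\zeta\le\frac\rho4v^\star+\frac{5.76h^2}\rho+1.2h^2\le\frac\rho4v^\star+\frac{6h^2}\rho.$$

Thus $\eta_t^M\le60kHh^2$, and (9) with $q=1$ gives

$$\epsilon_{model}\le120\,kH\bar VB\,\epsilon^{KL}.\tag{11}$$

Both parts of the corollary follow by substituting (10), (11) and the stated parameters into Theorem 5.2. ∎

### A.3 Proofs for Section 6

Let $G=\lfloor C/4\rfloor$, so that $G\ge4$ and $G\ge C/8$. Action sets may depend on the state; duplicating actions makes them equal.

Both constructions have two absorbing states: a *good* state of cost $0$ and a *bad* state of cost $1$. All other states cost $1/2$. From a *live* state, an action of *bias* $b\in[-1,1]$ leads

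- to a uniformly random live state of the same group, with probability $\gamma$;
- to the good state, with probability $(1-\gamma)(1+b)/2$;
- to the bad state, with probability $(1-\gamma)(1-b)/2$.

Suppose a policy has average bias $\bar b$ in a group. By the Bellman equation, its average value in that group is

$$\frac H2-\theta\bar b,\qquad\theta=\frac{\gamma H}{2(1+\gamma)}\ge\frac H6.\tag{12}$$

**Proof of Theorem 6.1(a).**

*Construction.* Let $n=\lfloor K/G\rfloor\ge\sqrt K$. Group $j\in[G]$ has live states $(j,z)$ with $z\in\{\pm1\}^n$, and actions $a\in\{\pm1\}$. At the start state $s_0$, action $j$ leads to a uniform state of group $j$.

For $j\in[G]$ and $i\in[n]$, the model $M_{j,i}$ gives action $a$ at $(j,z)$ the bias $\Delta az_i$. All biases in the other groups are zero. Choose $\Delta$ so that $\gamma\theta\Delta=4\epsilon$. Then $\Delta\le48\epsilon/H\le1$.

Let $\nu$ spread mass $1/4$ uniformly over the pairs at $s_0$ and mass $1/2$ uniformly over the live pairs. Let it put mass $1/8$ on each absorbing state. Any policy has occupancy at most $2^{-n}$ on a live pair, whose $\nu$-mass is $2^{-n}/(4G)$. Every other pair has $\nu$-mass at least $1/(4G)$. So the coverage coefficient is at most $4G\le C$.

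Let $\mu_j$ be the probability that the returned policy chooses group $j$ at $s_0$. By (12), its gap in $M_{j,i}$ is at least $4\epsilon(1-\mu_j)$. A successful learner therefore has $\mathbb E\mu_j\ge9/16$ under every $M_{j,i}$.

*Simulation.* Give each group a tape of independent entries $(z,Y)$, with $z$ uniform and $Y\in\{0,\pm1\}$. Under the null law $Q_0$, the variable $Y$ is independent of $z$, equals $0$ with probability $\gamma$, and is otherwise a uniform sign. In $M_{j,i}$, tape $j$ has the law $Q_i$ with density $1+\Delta z_iY$ relative to $Q_0$, and the other tapes are null.

Whenever a live state of a group is needed, read the next entry of its tape and reveal $z$. If action $a$ is then taken, move to a new live state, the good state or the bad state according as $aY=0$, $1$ or $-1$. This reproduces the interaction exactly, including draws from $\nu$. Each transition reads at most two entries. Let $N_j$ be the number of entries read from tape $j$.

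*Indistinguishability.* We have

$$\mathbb E_{Q_0}[(1+\Delta z_iY)(1+\Delta z_{i'}Y)]=1+\mathbf 1\{i=i'\}\,\Delta^2/H.$$

Hence, for $r=\lfloor H\Delta^{-2}\log(1+n/16)\rfloor$,

$$\chi^2\Big(\frac1n\sum_iQ_i^{\otimes r}\,\Big\|\,Q_0^{\otimes r}\Big)=\frac{(1+\Delta^2/H)^r-1}n\le\frac1{16}.$$

The total variation distance between these two laws is thus at most $1/8$.

Let $\mathbb E_j$ refer to $M_{j,i}$ with $i$ uniform, and let $\mathbb E_0$ refer to all tapes being null. The variable $(1-\mu_j)\mathbf 1\{N_j\le r\}$ lies in $[0,1]$ and depends on tape $j$ only through its first $r$ entries. Its expectations under $\mathbb E_j$ and $\mathbb E_0$ therefore differ by at most $1/8$. This gives

$$\frac9{16}\le\mathbb E_j\mu_j\le\mathbb E_0\mu_j+\frac{\mathbb E_0N_j}{r+1}+\frac18.$$

Average over $j$, using $\sum_j\mu_j=1$, $\sum_j\mathbb E_0N_j\le2N$ and $G\ge4$. We obtain $N\ge3G(r+1)/32$. Finally,

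$$\log(1+n/16)\ge\tfrac1{16}\log(1+n)\ge\tfrac1{32}\log K,$$

so $N=\Omega(CH^3\log K/\epsilon^2)$. ∎

**Proof of Theorem 6.1(b).** Use one group of $n\ge GN$ live states with $G$ actions each, and let $\omega$ be uniform on them. In $M_0$ all biases are zero. In $M^\star$, each live state $z$ has one action $a_z$ of bias $\Delta$, chosen uniformly and independently. The other biases are zero. Let $E$ be the set of pairs $(z,a_z)$.

Let $\nu$ spread mass $1/2$ uniformly over the live pairs and put mass $1/4$ on each absorbing state. The coverage coefficient is at most $2G\le C$, and $\nu(E)=1/(2G)\le4/C$.

On $E$, the two models are at total variation distance $\Delta/(2H)$, and $\mathsf{KL}(M^\star\|M_0)\le\chi^2(M^\star\|M_0)=\Delta^2/H$. This proves the two error bounds.

For a computed policy $\pi$, let $\alpha=\frac1n\sum_z\pi(a_z\mid z)$. If no transition out of $z$ has been observed, then $a_z$ is still uniform given the observations. Hence

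$$\mathbb E\alpha\le\frac1G+\frac Nn\le\frac2G\le\frac12.$$

The live state is always uniformly distributed, so $D_\pi(E)\le\alpha$ and $\mathbb E\,D_\pi(E)\le16/C$. By (12), the expected gap is $\theta\Delta(1-\mathbb E\alpha)\ge H\Delta/12$. Mixtures of policies follow by linearity. ∎

### A.4 The Policy Error Term

We show that the term $HC\epsilon_{po}$ is unavoidable for any method that returns the policies of an arbitrary subroutine satisfying (1). Let $C\epsilon_{po}\le1$ and $\mathcal M=\{M^\star\}$.

The start state is absorbing and has two actions, with costs $0$ and $C\epsilon_{po}$. A second absorbing state has cost $0$. Let $\nu$ put mass $1/C$ on the free action at the start state, and the rest on the second state. The optimal policy then has coverage coefficient $C$.

The policy that always takes the costly action has disadvantage $C\epsilon_{po}$ at the start state and zero elsewhere, so it satisfies (1). Its performance gap is $HC\epsilon_{po}$. ∎
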